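# State error estimates of order $k+h^2$ for parabolic optimal control with state constraints in time, measure multipliers, and regular control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dG(0)cG(1) discretization, with piecewise constant controls, of a control problem for the heat equation on a convex polytope. A weighted mean of the state is bounded at every time, and a Slater condition is assumed. The source term is merely bounded in time, so the multiplier may have atoms and the optimal control may jump. The known order for control and state is $k^{1/2}+h$, up to logarithms. For a fixed positive regularization parameter, we double this order for the state in two cases. Without control bounds, the order is $k+h^2$ up to logarithms for every weight in $L^2$. For a weight in $H^2\cap H^1_0$ and control bounds whose inactive set is regular and nondegenerate, the order is $k+h^2$ without logarithms, and a postprocessed control has the same order. For general finite bounds, we prove a version of the known estimate that is uniform in the regularization parameter. Its temporal part, including the logarithm, is sharp over bounded sets of data, even for the state.

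**Key words.** optimal control, heat equation, state constraints, finite elements, superconvergence, lower bounds

**AMS subject classifications.** 49M25, 49K40, 65M15, 65M60

## 1. Introduction

This paper deals with the problem

$$\text{Minimize }\ \frac12\int_0^T\!\!\int_\Omega (u-\hat u)^2\,dx\,dt+\frac\alpha2\int_0^T\!\!\int_\Omega q^2\,dx\,dt, \tag{1.1a}$$

where the state $u$ and the control $q$ are linked by

$$\partial_tu-\Delta u=f+q\ \text{ in }(0,T)\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0, \tag{1.1b}$$

and are required to satisfy

$$q_a\le q\le q_b\ \text{ a.e.},\qquad \int_\Omega u(t,x)\omega(x)\,dx\le b\ \text{ for all }t\in[0,T]. \tag{1.1c}$$

We use the dG(0) method with maximal time step $k$, (bi-/tri-)linear elements of maximal diameter $h$, and piecewise constant controls. For $f\in L^\infty(0,T;L^2(\Omega))$, $\omega\in L^2(\Omega)$, and under a Slater condition, Meidner, Rannacher, and Vexler [10, Theorem 6.1] proved

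$$\sqrt\alpha\,\|\bar q-\bar q_\sigma\|_I+\|\bar u-\bar u_\sigma\|_I\le C\Big\{k^{\frac12}\Big(\ln\frac Tk\Big)^{\frac14}+h\Big(\ln\frac Tk\Big)^{\frac12}+\frac h{\sqrt\alpha}\Big\}. \tag{1.2}$$

Here $(\bar q,\bar u)$ and $(\bar q_\sigma,\bar u_\sigma)$ are the continuous and discrete solutions, and $\|\cdot\|_I$ is the space-time $L^2$ norm. In their computations the state converged with order $k+h^2$, and they remarked that (1.2) is apparently not optimal for the state [10, section 8].

The analysis was later extended to means of the gradient by Ludovici and Wollner [8], to semilinear equations by Ludovici, Neitzel, and Wollner [7], and to the Stokes system by Leykekhman, Vexler, and Wagner [6]. Constraints that are pointwise in space as well are treated in [2, 3]. To our knowledge, the orders in this literature do not exceed $k^{1/2}+h$.

For ordinary differential equations, first order convergence is known when the optimal control is Lipschitz continuous and suitable independence and coercivity conditions hold; see Dontchev and Hager [4]. Arguments based on time regularity of the control cannot work for the data admitted in [10]. The control may jump, and then its error is at least $ck^{1/2}$ (section 8.1).

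We show that the state can nevertheless converge with twice the order. Let $\ell=\ln(1/(k+h^2))$ and fix $\alpha>0$. Our main result, Theorem 6.1, keeps the assumptions of [10] on $f$, $u_0$, and $\hat u$, as well as the Slater condition. It assumes nothing about the contact set of the state constraint. If there are no control bounds, it gives, for every $\omega\in L^2(\Omega)$,

$$\sup_{0<t\le T}\|\bar u(t)-\bar u_\sigma(t)\|_{L^2(\Omega)}\le C\{k\ell^{\frac12}+h^2\ell\}. \tag{1.3}$$

If $\omega\in H^2(\Omega)\cap H_0^1(\Omega)$ and the control bounds are absent or satisfy the regularity condition (2.7), we obtain

$$\|\bar u-\bar u_\sigma\|_I+\|\bar q-q^\sharp\|_I\le C\{k+h^2\}. \tag{1.4}$$

The postprocessed control $q^\sharp$ (Theorem 7.1) is the exact solution of an auxiliary problem that involves no partial differential equation.

Some condition on the control bounds is needed. For arbitrary finite bounds we prove

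$$\sqrt\alpha\,\|\bar q-\bar q_\sigma\|_I+\|\bar u-\bar u_\sigma\|_I\le C\{k^{\frac12}\ell^{\frac14}+h\ell^{\frac12}\} \tag{1.5}$$

uniformly in $0\le\alpha\le\alpha_0$ (Theorem 6.4). This removes the term $h/\sqrt\alpha$ from (1.2). Theorem 8.1 shows that, over bounded sets of data, the term $k^{1/2}\ell^{1/4}$ cannot be improved even for the state. We do not claim that the logarithm multiplying $h$ is sharp. All upper bounds hold on arbitrary time grids.

The main tool is a Lipschitz estimate for the optimal state under perturbations of the state constraint that are small only in the maximum norm. It is motivated by maximum norm estimates for the obstacle problem [13] and uses Stampacchia's truncation [5]. The new step is to lift the truncation of the scalar constraint function to a splitting of the control.

Sections 2 and 3 describe the continuous and discrete problems. Section 4 contains the stability estimate, and section 5 the error estimates for the state equation. The main result is proved in section 6. Section 7 treats the postprocessing, and section 8 the lower bounds.

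## 2. Continuous problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a convex polytope, and set
$$I=(0,T),\qquad H=L^2(\Omega),\qquad V=H_0^1(\Omega),\qquad Q=L^2(I,H).$$
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$, with a subscript $I$ for those of $Q$. The supremum of $\|v(t)\|$ over $(0,T]$ is denoted by $\|v\|_\infty$; for controls and adjoint states it is the essential supremum. For scalar functions we write $|w|_\infty$. The total variation of a measure $m$ is $\|m\|$, and $\langle w,m\rangle=\int w\,dm$.

Let $A=-\Delta$, with $D(A)=H^2(\Omega)\cap V\hookrightarrow L^\infty(\Omega)$. Put $E(t,s)=e^{-(t-s)A}$ for $s<t$ and $E(t,s)=0$ otherwise. The solution of (1.1b) is
$$u(q)=u_0+S(f+q-Au_0),\qquad (Sg)(t)=\int_IE(t,s)g(s)\,ds.$$
We set $Gv=(v,\omega)$, $Q_{\rm ad}=\{q\in Q:q_a\le q\le q_b\}$, and denote the pointwise projection onto $[q_a,q_b]$ by $P$. Problem (1.1) reads

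$$\text{Minimize } j(q)=\tfrac12\|u(q)-\hat u\|_I^2+\tfrac\alpha2\|q\|_I^2\ \text{ over }q\in Q_{\rm ad}\text{ with }Gu(q)\le b\text{ in }\bar I. \tag{2.1}$$

The following two assumptions are always in force.

*Assumption 1.* We have $f\in L^\infty(I,H)$, $u_0\in D(A)$, $\hat u\in Q$, and $0\neq\omega\in H$. Either $q_a<q_b$ are finite and $0\le\alpha\le\alpha_0$, or $q_a=-\infty$, $q_b=\infty$, and $\alpha>0$.

*Assumption 2.* There are $\tilde q\in Q_{\rm ad}\cap L^\infty(I,H)$ and $\beta>0$ with $Gu(\tilde q)\le b-\beta$ in $\bar I$.

We use the standard estimates

$$\|\partial_tSg\|_I+\|ASg\|_I+\|Sg\|_{C(\bar I,V)}\le C\|g\|_I,\qquad \|Sg\|_\infty\le C\|g\|_{L^1(I,H)+L^2(I,V^*)}, \tag{2.2}$$

which also hold for the adjoint $S^*$. For $g\in Q$ and a finite measure $m$ on $(0,T]$, define
$$Z(g,m)(s)=(S^*g)(s)+\int E(t,s)\omega\,dm(t).$$
Fubini's theorem and duality give

$$(Z(g,m),p)_I=(g,Sp)_I+\langle GSp,m\rangle,\qquad \|Z(g,m)\|_\infty+\|\nabla Z(g,m)\|_I\le C\{\|g\|_I+\|m\|\}. \tag{2.3}$$

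If $\omega\in D(A)$ and $\nu(s)=m((s,T])$, then

$$Z(g,m)=\nu\omega+S^*(g-\nu A\omega),\qquad (GSp)'=(p,\omega)-(Sp,A\omega). \tag{2.4}$$

This decomposition of the adjoint state is known; see [1] and [6, Theorem 3.9]. It implies

$$\|Z(g,m)\|_{L^2(I,H^2(\Omega))}\le C\{\|g\|_I+\|\nu\|_{L^2(I)}\}. \tag{2.5}$$

Problem (2.1) has a unique solution $\bar q$, with state $\bar u$. By the Kuhn–Tucker theorem ([9, Chapter 8], [10, Theorem 2.4]), it is characterized among the feasible controls by the existence of a measure $\mu\ge0$ such that

$$\bar z=Z(\bar u-\hat u,\mu),\qquad(\alpha\bar q+\bar z,q-\bar q)_I\ge0\quad\forall q\in Q_{\rm ad},\qquad\langle b-G\bar u,\mu\rangle=0. \tag{2.6}$$

Since $Gu_0<b$, the measure $\mu$ is concentrated on $(0,T]$.

For $\alpha>0$ we have $\bar q=P(y)$ with $y=-\bar z/\alpha$. Let $\chi$ be the indicator function of $\{q_a<y<q_b\}$, and $\chi_s$ that of $\{\operatorname{dist}(y,\{q_a,q_b\})\le s\}$. The main result concerns two cases, both with $\alpha>0$.

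**Case (A).** There are no control bounds.

**Case (B).** We have $\omega\in D(A)$, and for a.e. $t$ and all $s>0$,

$$a(t):=(\chi(t)\omega,\omega)\ge a_0>0,\qquad \|\chi_s(t)\|_{V^*}\le Cs,\qquad \chi\in BV(I,V^*). \tag{2.7}$$

*Remark 2.1.* Without control bounds, $\chi=1$ and $\chi_s=0$, so (2.7) holds trivially. In general, the first condition says that the control can act on the constraint. The other two hold, by the coarea formula and the trace theorem, if $y$ crosses the bounds transversally along uniformly smooth surfaces that move with bounded speed apart from finitely many jumps. An example with active bounds and an atomic multiplier is given in section 8.1.

## 3. Discretization

Let $0=t_0<\dots<t_M=T$ be any partition, with $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$, and $k=\max k_m$. Let $V_h\subset V$ be the (bi-/tri-)linear finite element space on a conforming shape regular mesh with cells $K$ of diameter $h_K\le h$. We denote by $A_h$ the discrete counterpart of $A$, by $P_h$ the $L^2$ projection onto $V_h$, and by $\pi_h$ the projection onto cellwise constants. The Ritz projection of $v\in D(A)$ is $R_hv=A_h^{-1}P_hAv$. We only use the standard properties

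$$\|(A^{-1}-A_h^{-1}P_h)v\|\le Ch^2\|v\|,\qquad\|v-\pi_hv\|\le Ch\|\nabla v\|,\qquad|K|\ge ch_K^n. \tag{3.1}$$

The discrete state $u_{kh}(q)$ equals $U_m\in V_h$ on $I_m$, where
$$(1+k_mA_h)U_m=U_{m-1}+\int_{I_m}P_h(f+q)\,dt,\qquad U_0=P_hu_0.$$
For $t\in I_m$ and $s\in I_l$, put
$$E_{kh}(t,s)=\prod_{i=l}^m(1+k_iA_h)^{-1}P_h\quad(l\le m),\qquad E_{kh}(t,s)=0\quad(l>m).$$
We define $S_{kh}$ and $Z_{kh}$ as $S$ and $Z$, with this kernel in place of $E$. The functional $j_\sigma$ is defined as $j$, with $u_{kh}$ in place of $u$.

Let $Q_d$ consist of the functions that are constant on each $I_m\times K$, and let $\pi_d$ be the $L^2$ projection onto $Q_d$. Note that $S_{kh}\pi_d=S_{kh}\pi_h$. The discrete problem of [10] is

$$\text{Minimize } j_\sigma(q)\ \text{ over }q\in Q_d\cap Q_{\rm ad}\text{ with }Gu_{kh}(q)\le b\text{ in }(0,T]. \tag{3.2}$$

It is solvable for small $k$ and $h$ by Lemma 6.2. For any solution $\bar q_\sigma$, with state $\bar u_\sigma$, there is a measure $\mu_\sigma\ge0$ on $\{t_1,\dots,t_M\}$ such that

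$$\bar z_\sigma=Z_{kh}(\bar u_\sigma-\hat u,\mu_\sigma),\quad(\alpha\bar q_\sigma+\bar z_\sigma,q-\bar q_\sigma)_I\ge0\ \ \forall q\in Q_d\cap Q_{\rm ad},\quad\langle b-G\bar u_\sigma,\mu_\sigma\rangle=0. \tag{3.3}$$

For $\alpha>0$ this gives $\bar q_\sigma=P(-\pi_h\bar z_\sigma/\alpha)$. We abbreviate
$$\varepsilon=k+h^2\le\tfrac13,\qquad \ell=\ln\frac1\varepsilon,\qquad\eta_0=k\ell^{\frac12}+h^2\ell.$$
The symbol $\eta$ stands for $\eta_0$. If $\omega\in D(A)$, it may instead be read as $\varepsilon$, with constants that then depend on $\|A\omega\|$. In Case (B) we always take $\eta=\varepsilon$. Constants depend on the grids only through (3.1).

## 4. Stability estimates

For a scalar function $w$ and $\delta>0$, we write
$$w_\delta=\max\{-\delta,\min\{w,\delta\}\},\qquad w^\delta=w-w_\delta.$$

### 4.1. Splitting of the control

**Lemma 4.1.** *Let $p\in Q$, $w=GSp$, and $\delta>0$. There is a splitting $p=g_1+g_2$ in $Q$ with*
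$$GSg_1=w^\delta,\qquad(g_1,g_2)_I\ge0,\qquad\|Sg_2\|_\infty\le C\delta,$$
*where $C$ depends only on $\Omega$ and $\omega$.*

*Proof.* (i) Let $(\lambda_j,\phi_j)$ be the orthonormal eigenpairs of $A$, with $\lambda_1$ the smallest eigenvalue. Set $\omega_j=(\omega,\phi_j)$ and
$$\psi(s)=\Big(\sum_j\frac{\omega_j^2}{s+\lambda_j^2}\Big)^{-1},\qquad s\ge0.$$
Since $s+\lambda_j^2\le\lambda_j^2(1+s/\lambda_1^2)$, we have $\psi(s)\le\psi(0)(1+s/\lambda_1^2)$.

The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [15, Theorems 6.2 and 7.3]. That is,
$$\psi(s)=\psi(0)+c_0s+\int_{(0,\infty)}\frac s{s+\kappa^2}\,d\gamma(\kappa)$$
with $c_0\ge0$ and a measure $\gamma\ge0$. Inserting
$$\frac{\xi^2}{\xi^2+\kappa^2}=\int_{\mathbb R}(1-\cos\xi\tau)\,\frac\kappa2e^{-\kappa|\tau|}\,d\tau,$$
we obtain a measure $N\ge0$ on $\mathbb R$ with

$$\psi(\xi^2)=\psi(0)+c_0\xi^2+\int(1-\cos\xi\tau)\,dN(\tau),\qquad c_0+\frac12\int\tau^2\,dN\le\frac{\psi(0)}{\lambda_1^2}. \tag{4.1}$$

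The inequality follows from the upper bound for $\psi$ and Fatou's lemma as $\xi\to0$.

(ii) Extend $p$ by zero to $(0,\infty)$, let $v=Sp$ on this half-line, and extend $v$ as an odd function. Then $v\in Y:=H^1(\mathbb R,H)\cap L^2(\mathbb R,D(A))$. The functions $w=Gv$, $w_\delta$, and $w^\delta$ are odd and lie in $H^1(\mathbb R)$. With the unitary Fourier transform $\mathcal F$ in time, define
$$\mathcal Fv_2(\xi)=\psi(\xi^2)\,\mathcal Fw_\delta(\xi)\,(\xi^2+A^2)^{-1}\omega,\qquad v_1=v-v_2.$$
Then $v_2$ is odd and $Gv_2=w_\delta$. Moreover $v_2\in Y$, because
$$\int_{\mathbb R}\|v_2'\|^2+\|Av_2\|^2\,dt=\int_{\mathbb R}\psi(\xi^2)|\mathcal Fw_\delta|^2\,d\xi<\infty.$$
Put $g_i=v_i'+Av_i$ on $(0,\infty)$. Since $v_i(0)=0$, we have $v_i=Sg_i$, and hence $GSg_1=w^\delta$.

The mixed terms in $(g_1,g_2)$ add up to $\frac d{dt}(\nabla v_1,\nabla v_2)$, whose integral over $(0,\infty)$ vanishes. Plancherel's theorem and (4.1) therefore give
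$$\begin{aligned}2\int_0^\infty(g_1,g_2)\,dt&=\int_{\mathbb R}(v_1',v_2')+(Av_1,Av_2)\,dt=\int_{\mathbb R}\psi(\xi^2)\,\mathcal Fw_\delta\,\overline{\mathcal Fw^\delta}\,d\xi\\&=\int_{\mathbb R}\Big\{\psi(0)w_\delta w^\delta+c_0w_\delta'(w^\delta)'+\frac12\int D_\tau w_\delta\,D_\tau w^\delta\,dN(\tau)\Big\}\,dt,\end{aligned}$$
where $D_\tau w=w(\cdot+\tau)-w$. Each term is nonnegative, since $w_\delta$ and $w^\delta$ are nondecreasing functions of $w$ that vanish at $w=0$. On $(T,\infty)$ we have $g_1=-g_2$. Consequently $(g_1,g_2)_I\ge0$.

(iii) Let $y_j$ be the convolution of $w_\delta$ with $e^{-\lambda_j|t|}/(2\lambda_j)$. Then $|y_j|\le\delta/\lambda_j^2$ and $|y_j''|=|\lambda_j^2y_j-w_\delta|\le2\delta$. By (4.1),
$$(v_2,\phi_j)=\omega_j\Big\{\psi(0)y_j-c_0y_j''-\frac12\int\big(y_j(\cdot+\tau)-2y_j+y_j(\cdot-\tau)\big)\,dN(\tau)\Big\}.$$
Thus $|(v_2(t),\phi_j)|\le3\psi(0)\lambda_1^{-2}|\omega_j|\,\delta$ for all $t$. Summing the squares completes the proof. ∎

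**Lemma 4.2.** *In Case (B), let $p=\chi p\in Q$, $w=GSp$, and $\delta>0$. There is a splitting $p=g_1+g_2$ with $g_1=\chi g_1$ and*
$$GSg_1=w^\delta,\qquad|(g_1,g_2)_I|\le C\delta\|g_1\|_I,\qquad\|Sg_2\|_I\le C\delta.$$

*Proof.* Multiplication by $\omega\in D(A)$ is bounded on $V$, since $n\le3$. By (2.7), $1/a\in BV(I)$ and
$$\kappa:=\chi\omega/a\in BV(I,V^*)\cap L^\infty(I,H),\qquad(\kappa,\omega)=1.$$
Integration by parts yields

$$\Big|\int_t^T\theta'\varphi\,ds\Big|\le C|\theta|_\infty\|\varphi\|_{BV(I)}\qquad\text{for }\theta\in H^1(I),\ t\in\bar I. \tag{4.2}$$

(i) Let $g^0=w_\delta'\kappa$. For $g\in Q$, the $BV$ norm of $t\mapsto(\kappa,S^*g)$ is at most
$$C\{\|S^*g\|_{C(\bar I,V)}+\|\partial_tS^*g\|_I\}\le C\|g\|_I.$$
Hence (4.2) gives $|(Sg^0,g)_I|\le C\delta\|g\|_I$, that is, $\|Sg^0\|_I\le C\delta$.

The Volterra equation
$$\theta=(Sg^0,A\omega)+(S(\theta\kappa),A\omega)$$
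has a bounded kernel, so it has a solution with $\|\theta\|_{L^2(I)}\le C\delta$. Put $g_2=g^0+\theta\kappa$ and $g_1=p-g_2$. Then $\|Sg_2\|_I\le C\delta$, and (2.4) shows $(GSg_2)'=w_\delta'$. Thus $GSg_1=w^\delta$.

(ii) We use $g_1=\chi g_1$, (2.4), and $w_\delta'(w^\delta)'=0$ a.e. to obtain
$$(g_1,g^0)_I=\int_I\frac{w_\delta'}a\big\{(w^\delta)'+(Sg_1,A\omega)\big\}\,dt=\int_Iw_\delta'\,\frac{(Sg_1,A\omega)}a\,dt.$$
By (4.2) and (2.2), the modulus of this expression is at most $C\delta\|g_1\|_I$. The same bound holds for $(g_1,\theta\kappa)_I$. ∎

### 4.2. Perturbations of the optimality system

**Theorem 4.3.** *Consider Case (A) or (B). Let $p,\rho\in Q$, and let $m_+,m_-\ge0$ be finite measures on $(0,T]$ with*
$$\alpha p=-\chi Z(Sp+\rho,m_+-m_-).$$
*Let $\delta>0$ and $\|\rho\|_I\le\delta$. Suppose that $w=GSp$ satisfies $w\ge-\delta$ a.e. with respect to $m_+$, and $w\le\delta$ a.e. with respect to $m_-$. Then*
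$$\|Sp\|_I+|w|_\infty\le C\delta.$$
*In Case (A), also $\|Sp\|_\infty\le C\delta$.*

*Proof.* Split $p$ by Lemma 4.1 in Case (A) and by Lemma 4.2 in Case (B). The sign conditions and (2.3) give
$$\alpha(p,g_1)_I+(Sp+\rho,Sg_1)_I=-\langle w^\delta,m_+-m_-\rangle\le0.$$
Hence
$$\alpha\|g_1\|_I^2\le-\alpha(g_1,g_2)_I-(Sg_2+\rho,Sg_1)_I\le C\delta\|g_1\|_I,$$
and so $\|Sg_1\|_\infty\le C\delta$. The assertions follow from the bounds for $Sg_2$ and from $w=w_\delta+GSg_1$. ∎

In Case (B) we have $(\chi_s\omega,\omega)\le Cs\|\omega^2\|_V$. We can therefore fix $s_0>0$ such that

$$\chi^\circ:=\chi(1-\chi_{s_0})\quad\text{satisfies}\quad(\chi^\circ\omega,\omega)\ge a_0/2\ \text{ a.e. in }I. \tag{4.3}$$

**Lemma 4.4.** *In Case (B), for a.e. $t$, all $\zeta\in H$, and all real $\nu$ with $|\nu|\le R$,*
$$|\nu|\le C_R\big\{\|P(y(t)-(\nu\omega+\zeta)/\alpha)-\bar q(t)\|+\|\zeta\|\big\}.$$

*Proof.* Since $P$ is Lipschitz continuous, we may assume $\zeta=0$. Where $\chi^\circ=1$, we have
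$$|P(y-\nu\omega/\alpha)-P(y)|\ge\min\{|\nu\omega|/\alpha,s_0\}\ge c_R|\nu\omega|,$$
because $\omega$ is bounded. It remains to square, integrate, and use (4.3). ∎

## 5. Analysis of the discretization error for the state equation

The estimates of this section are variants of those in [10, section 5] and [16]. The time-weighted Cauchy–Schwarz argument is taken from [10]. We include a proof because we allow arbitrary time grids and need a version without logarithms.

**Lemma 5.1.** *We have $\|(S-S_{kh})g\|_I\le C\varepsilon\|g\|_I$. For all $t\in(0,T]$ and $1\le m\le M$,*

$$\|(E-E_{kh})(t,\cdot)v\|_{L^1(I,H)}\le C\eta_0\|v\|\qquad(v\in H), \tag{5.1}$$

$$\|(E-E_{kh})(t,\cdot)v\|_{L^1(I,H)}+\|(E-E_{kh})(t_m,\cdot)v\|_I\le C\varepsilon\|Av\|\qquad(v\in D(A)). \tag{5.2}$$

*Proof.* Let $E_h(t,s)=e^{-(t-s)A_h}P_h$ for $s<t$ and $E_h(t,s)=0$ otherwise. Let $S_h$ be the associated integral operator, and write $\tau=t-s$.

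(i) With $B=A^{-1}$ and $B_h=A_h^{-1}P_h$, we have
$$(z+A)^{-1}-(z+A_h)^{-1}P_h=(1+zB_h)^{-1}(B-B_h)(1+zB)^{-1}.$$
By (3.1), this operator has norm at most $Ch^2$ for $|\arg z|\le3\pi/4$. Plancherel's theorem gives $\|(S-S_h)g\|_I\le Ch^2\|g\|_I$. The contour integral for the semigroups gives $\|(E-E_h)(t,s)v\|\le Ch^2\tau^{-1}\|v\|$ for $\tau>0$.

(ii) On the eigenspace of $A_h$ with eigenvalue $\lambda$, the operator $E_{kh}-E_h$ acts as a scalar $\kappa_\lambda(t,s)$. For $\tau\le0$, it is bounded by one and vanishes unless $\tau\ge-k$. For $\tau>0$ we claim

$$|\kappa_\lambda(t,s)|\le Ck\lambda_*e^{-\lambda_*\tau/4},\qquad\lambda_*=\min\{\lambda,1/k\}. \tag{5.3}$$

Let $t\in I_m$, $s\in I_l$, $r=\prod_{i=l}^m(1+k_i\lambda)^{-1}$, and $\theta=t_m-t_{l-1}\in[\tau,\tau+2k]$. On $[0,1]$ we have $x/2\le x-x^2/2\le\ln(1+x)\le x$. For $k\lambda\le1$ this yields
$$r\le e^{-\lambda\theta/2},\qquad0\le r-e^{-\lambda\theta}\le\tfrac12k\lambda^2\theta\,r,\qquad0\le e^{-\lambda\tau}-e^{-\lambda\theta}\le2k\lambda e^{-\lambda\tau}.$$
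For $k\lambda>1$, monotonicity in $\lambda$ shows that $r$ and $e^{-\lambda\tau}$ both lie in $[0,e^{-\tau/(2k)}]$. This proves (5.3).

Young's convolution inequality now gives $\|(S_h-S_{kh})g\|_I\le Ck\|g\|_I$, and the first assertion follows. From (5.3) we also get
$$\int_0^t\tau\,\|(E_h-E_{kh})(t,s)v\|^2\,ds\le Ck^2\|v\|^2.$$
In (5.1), the region $\tau<\varepsilon$ contributes at most $C\varepsilon\|v\|$. On $\tau\ge\varepsilon$, the spatial error contributes at most $Ch^2\ell\|v\|$ by (i). The temporal error contributes at most $Ck\ell^{1/2}\|v\|$ by the Cauchy–Schwarz inequality.

(iii) Let $v\in D(A)$ and $g=1_{(0,t_m)}Av$. Integration and a telescoping sum, respectively, show
$$E(t_m,\cdot)v=1_{(0,t_m)}v-S^*g,\qquad E_{kh}(t_m,\cdot)R_hv=1_{(0,t_m)}R_hv-S_{kh}^*g.$$
The first assertion and $\|v-R_hv\|\le Ch^2\|Av\|$ bound the second term in (5.2). For $t\in I_m$ we have $E_{kh}(t,\cdot)=E_{kh}(t_m,\cdot)$ and $\|(E(t,\cdot)-E(t_m,\cdot))v\|_{L^1(I,H)}\le Ck\|Av\|$. This bounds the first term. ∎

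**Corollary 5.2.** *For $q$ in a bounded subset of $L^\infty(I,H)$,*

$$\|u(q)-u_{kh}(q)\|_I\le C\varepsilon,\qquad\|u(q)-u_{kh}(q)\|_\infty\le C\eta_0,\qquad|G(u(q)-u_{kh}(q))|_\infty\le C\eta. \tag{5.4}$$

*For all $q\in L^\infty(I,H)$,*

$$|G(S-S_{kh})q|_\infty\le C\eta\|q\|_\infty,\qquad|G(Sq-S_{kh}\pi_dq)|_\infty\le C(\eta+h)\|q\|_\infty. \tag{5.5}$$

*Proof.* With $g=f+q-Au_0$ we have $u(q)=u_0+Sg$. On $I_m$,
$$u_{kh}(q)=R_hu_0+S_{kh}g+\prod_{i=1}^m(1+k_iA_h)^{-1}(P_h-R_h)u_0.$$
The kernels take selfadjoint values, so Lemma 5.1 implies (5.4) and the first part of (5.5). For the second part, use $S_{kh}\pi_d=S_{kh}\pi_h$, the bound $\|q-\pi_hq\|_{L^2(I,V^*)}\le Ch\|q\|_I$, and (2.2). ∎

## 6. Error analysis for the optimal control problem

We can now state the main result.

**Theorem 6.1.** *Let Assumptions 1 and 2 hold, let $\alpha>0$ be fixed, and let $k+h^2$ be sufficiently small.*

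*(a) If there are no control bounds, then*
$$\|\bar u-\bar u_\sigma\|_\infty\le C\{k\ell^{\frac12}+h^2\ell\}.$$

*(b) If $\omega\in D(A)$ and (2.7) holds, then*
$$\|\bar u-\bar u_\sigma\|_I\le C\{k+h^2\}.$$

We first prove an estimate of half this order. It serves to bound a quadratic remainder, after which Theorem 4.3 applies. Throughout, we use the intermediate adjoint state
$$\tilde z=Z(\bar u_\sigma-\hat u,\mu_\sigma).$$

### 6.1. Auxiliary estimates

The bound for the multipliers in the next lemma follows from the usual Slater argument; compare [10, Lemma 6.2].

**Lemma 6.2.** *For sufficiently small $\varepsilon$, problem (3.2) is solvable, and*
$$\|\mu\|+\|\mu_\sigma\|+\|\bar q\|_\infty+\|\bar q_\sigma\|_\infty+\|\nabla\tilde z\|_I\le C,\qquad\|\tilde z-\bar z_\sigma\|_{L^1(I,H)}\le C\eta.$$
*If $\omega\in D(A)$, then also $\|\tilde z\|_{L^2(I,H^2(\Omega))}\le C$ and $\|\tilde z-\bar z_\sigma\|_I\le C\varepsilon$. For finite control bounds, the constants and the threshold for $\varepsilon$ are independent of $\alpha\in[0,\alpha_0]$.*

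*Proof.* By Corollary 5.2, $Gu_{kh}(\pi_d\tilde q)\le b-\beta/2$ for small $\varepsilon$. Hence (3.2) is solvable. Define
$$L(q)=j(q)+\langle Gu(q)-b,\mu\rangle,\qquad L_\sigma(q)=j_\sigma(q)+\langle Gu_{kh}(q)-b,\mu_\sigma\rangle.$$
These functionals are minimized by $\bar q$ over $Q_{\rm ad}$ and by $\bar q_\sigma$ over $Q_d\cap Q_{\rm ad}$, respectively. Therefore
$$j(\bar q)+\beta\|\mu\|\le j(\tilde q)\le C,\qquad j_\sigma(\bar q_\sigma)+\tfrac\beta2\|\mu_\sigma\|\le j_\sigma(\pi_d\tilde q)\le C.$$
Since $E$ and $E_{kh}$ are contractions, $\|\bar z\|_\infty+\|\bar z_\sigma\|_\infty\le C$. This bounds the controls when there are no control bounds. The remaining assertions follow from (2.3), (2.5), and Lemma 5.1. ∎

**Lemma 6.3.** *Let $\Psi:\mathbb R\to\mathbb R$ be convex with Lipschitz constant $L_\Psi$. For $v\in H^2(\Omega)$,*
$$\|\pi_h\Psi(v)-\Psi(\pi_hv)\|_{L^1(\Omega)}=\int_\Omega\Psi(v)-\Psi(\pi_hv)\,dx\le CL_\Psi h^2\|v\|_{H^2(\Omega)}.$$

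*Proof.* The equality follows from Jensen's inequality. Extend $v$ to $H^2(\mathbb R^n)$ with support in a fixed ball. Let $\varphi$ be the right derivative of $\Psi$, and set
$$F(x,x')=\big(\varphi(v(x))-\varphi(v(x'))\big)\big(v(x)-v(x')\big)\ge0.$$
By convexity,
$$\int_K\Psi(v)-\Psi(\pi_hv)\,dx\le\int_K\varphi(v)(v-\pi_hv)\,dx=\frac1{2|K|}\int_K\int_KF\,dx\,dx'.$$
For $\xi\in\mathbb R^n$, a change of variables gives
$$\int_{\mathbb R^n}F(x+\xi,x)\,dx=\int_{\mathbb R^n}\varphi(v)\big(2v-v(\cdot+\xi)-v(\cdot-\xi)\big)\,dx\le CL_\Psi|\xi|^2\|v\|_{H^2(\Omega)}.$$
Integrate this over $|\xi|\le2^{-i}h$. By (3.1), the cells with $2^{-i-1}h<h_K\le2^{-i}h$ together contribute at most $CL_\Psi4^{-i}h^2\|v\|_{H^2(\Omega)}$. Summation over $i\ge0$ completes the proof. ∎

### 6.2. An estimate for general control bounds

**Theorem 6.4.** *Let Assumptions 1 and 2 hold with finite control bounds. For sufficiently small $\varepsilon$,*
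$$\alpha\|\bar q-\bar q_\sigma\|_I^2+\|\bar u-\bar u_\sigma\|_I^2\le C\eta,$$
*uniformly in $\alpha\in[0,\alpha_0]$. For $\eta=\eta_0$, the constant and the threshold depend on $f,u_0,\hat u,\omega$ only through $\beta$ and upper bounds for their norms in Assumption 1.*

*Proof.* (i) The function
$$\Psi(z)=\max_{q_a\le q\le q_b}\big(-zq-\tfrac\alpha2q^2\big)$$
is convex, with Lipschitz constant at most $\max\{|q_a|,|q_b|\}$. Hence
$$\Gamma(z)=\int_I\int_\Omega\Psi(z)-\Psi(\pi_hz)\,dx\,dt$$
is Lipschitz continuous on $L^1(I,H)$. By Lemma 6.3, $\Gamma(z)\le Ch^2\|z\|_{L^1(I,H^2(\Omega))}$.

If $\omega\in D(A)$, this gives $\Gamma(\tilde z)\le Ch^2$. In general, we remove from $\tilde z(s)$ the part of $\int E(t,s)\omega\,d\mu_\sigma(t)$ with $t-s<\varepsilon$. This part has norm at most $C\varepsilon$ in $L^1(I,H)$. Since $\|Ae^{-\tau A}\|\le1/\tau$, the rest has norm at most $C\ell$ in $L^1(I,H^2(\Omega))$. In both cases, Lemma 6.2 yields $\Gamma(\bar z_\sigma)\le C\eta$.

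(ii) By (3.3) and the definition of $\Psi$,
$$(\bar z_\sigma,\bar q_\sigma)_I+\tfrac\alpha2\|\bar q_\sigma\|_I^2=-\iint\Psi(\pi_h\bar z_\sigma),\qquad(\bar z_\sigma,\bar q)_I+\tfrac\alpha2\|\bar q\|_I^2\ge-\iint\Psi(\bar z_\sigma).$$
The convex functional $L_\sigma-\frac\alpha2\|\cdot\|_I^2$ has the gradient $\bar z_\sigma$ at $\bar q_\sigma$. Using (5.4), we conclude
$$j_\sigma(\bar q_\sigma)=L_\sigma(\bar q_\sigma)\le L_\sigma(\bar q)+\Gamma(\bar z_\sigma)\le j_\sigma(\bar q)+C\eta.$$
Since $|j-j_\sigma|\le C\varepsilon$ on $Q_{\rm ad}$, it follows that $j(\bar q_\sigma)\le j(\bar q)+C\eta$.

(iii) Expanding $L$ at $\bar q$ and using (2.6) and (5.4), we obtain
$$\tfrac\alpha2\|\bar q_\sigma-\bar q\|_I^2+\tfrac12\|u(\bar q_\sigma)-\bar u\|_I^2\le L(\bar q_\sigma)-L(\bar q)\le j(\bar q_\sigma)-j(\bar q)+C\eta\le C\eta.$$
By (5.4), we may replace $u(\bar q_\sigma)$ by $\bar u_\sigma$. ∎

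### 6.3. Proof of Theorem 6.1

Set
$$e=\bar u_\sigma-\bar u,\qquad d=\tilde z-\bar z=Z(e,\mu_\sigma-\mu),\qquad p=-\chi d/\alpha,\qquad\tilde y=-\tilde z/\alpha.$$
Then $\bar q_\sigma-\bar q=p+r_1+r_2+r_3+r_4$, where
$$\begin{aligned}r_1&=P(-\pi_h\bar z_\sigma/\alpha)-P(\pi_h\tilde y),&r_2&=P(\pi_h\tilde y)-\pi_hP(\tilde y),\\r_3&=\pi_hP(\tilde y)-P(\tilde y),&r_4&=P(\tilde y)-P(y)-\chi(\tilde y-y).\end{aligned}$$
Consequently,

$$e=Sp+\rho,\qquad\rho=S(r_1+r_2+r_3+r_4)+u_{kh}(\bar q_\sigma)-u(\bar q_\sigma). \tag{6.1}$$

(i) Lemma 6.2 gives $\|r_1\|_{L^1(I,H)}\le C\eta$. By (3.1) and the orthogonality of $\pi_h$, we have $\|r_3\|_{L^2(I,V^*)}\le Ch^2\|\nabla\tilde y\|_I\le Ch^2$. Hence $\|S(r_1+r_3)\|_\infty\le C\eta$ by (2.2). Without control bounds, $r_2=r_4=0$, and we continue with (iv).

(ii) Consider Case (B) with finite bounds. By (2.4),

$$d=\nu\omega+\zeta,\qquad\nu(t)=(\mu_\sigma-\mu)((t,T]),\qquad\zeta=S^*(e-\nu A\omega). \tag{6.2}$$

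We have $|\nu|\le C$ by Lemma 6.2. Theorem 6.4 gives $\|e\|_I\le C\varepsilon^{1/2}$ and
$$\|P(\tilde y)-\bar q\|_I\le\|\tilde y-\pi_h\tilde y\|_I+\|r_1\|_I+\|\bar q_\sigma-\bar q\|_I\le C\varepsilon^{\frac12}.$$
By Lemma 4.4,
$$|\nu(t)|\le C\|P(\tilde y(t))-\bar q(t)\|+C\int_t^T\|e\|+|\nu|\,ds.$$
Gronwall's lemma yields $\|\nu\|_{L^2(I)}\le C\varepsilon^{1/2}$. Then (2.5) implies

$$\|d\|_{L^2(I,L^\infty(\Omega))}^2\le C\varepsilon. \tag{6.3}$$

(iii) The remainder $r_4$ is bounded in modulus by $|d|/\alpha$. It vanishes wherever the distance of $y$ from both bounds exceeds $|d|/\alpha$. Thus $|r_4(t)|\le s\chi_s(t)$ with $s=\|d(t)\|_{L^\infty(\Omega)}/\alpha$. Since $\||\varphi|\|_V=\|\varphi\|_V$, conditions (2.7) and (6.3) give
$$\|r_4\|_{L^1(I,V^*)}\le C\varepsilon.$$
Writing $P(x)=q_a+(x-q_a)_+-(x-q_b)_+$, we obtain from Lemmas 6.2 and 6.3 that
$$\|r_2\|_{L^2(I,L^1(\Omega))}\le Ch^2.$$
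The functions $S^*g$ with $\|g\|_I\le1$ and the functions $E(t,\cdot)\omega$ are uniformly bounded in $L^\infty(I,V)\cap L^2(I,L^\infty(\Omega))$. Testing with them yields
$$\|S(r_2+r_4)\|_I+|GS(r_2+r_4)|_\infty\le C\varepsilon.$$

(iv) In all cases, (6.1) and (5.4) now give $\|\rho\|_I+|G\rho|_\infty\le\delta$ with $\delta=C\eta$. In Case (A), also $\|\rho\|_\infty\le C\eta_0$.

By feasibility and complementarity, $Ge\ge0$ holds $\mu_\sigma$-a.e., and $Ge\le0$ holds $\mu$-a.e. Therefore $w=GSp=Ge-G\rho$ satisfies the hypotheses of Theorem 4.3 with $m_+=\mu_\sigma$ and $m_-=\mu$. We conclude that

$$\|Sp\|_I+|w|_\infty\le C\eta, \tag{6.4}$$

and $\|Sp\|_\infty\le C\eta$ in Case (A). Both assertions follow from (6.1). ∎

## 7. Postprocessing of the control

For problems without state constraints, Meyer and Rösch [12] improve the control by inserting the discrete adjoint state into the projection formula; see [11] for the parabolic case. Here that would not suffice, since $\bar z_\sigma$ cannot resolve a jump inside a time step. We keep only the regular part of $\bar z_\sigma$ and recompute the multiplier. Define
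$$\zeta_\sigma(t)=\bar z_\sigma(t)-\mu_\sigma((t,T])\,\omega,\qquad F_\sigma(q)(t)=Gu_0+\int_0^t(f+q,\omega)-(\bar u_\sigma,A\omega)\,ds,$$
and consider the problem

$$\text{Minimize }\tfrac\alpha2\|q\|_I^2+(\zeta_\sigma,q)_I\ \text{ over }q\in Q_{\rm ad}\text{ with }F_\sigma(q)\le b\text{ in }\bar I. \tag{7.1}$$

By (7.2) below, its solution is determined by one monotone scalar function of time. We assume that (7.1) is solved exactly.

**Theorem 7.1.** *Under the hypotheses of Theorem 6.1(b), problem (7.1) has a unique solution $q^\sharp$, and*
$$\|\bar q-q^\sharp\|_I\le C\{k+h^2\}.$$

*Proof.* (i) Let $\bar\nu(t)=\mu((t,T])$ and $\bar\zeta=\bar z-\bar\nu\omega$. We first show $\|\zeta_\sigma-\bar\zeta\|_I\le C\varepsilon$. With $\nu$ and $\zeta$ as in (6.2), identity (2.4) gives
$$\nu=-a^{-1}\{\alpha w'+\alpha(Sp,A\omega)+(\chi\zeta,\omega)\}.$$
By (4.2) and (6.4), the function $N(t)=\int_t^T\nu\,ds$ satisfies
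$$|N(t)|\le C\varepsilon+C\|\zeta\|_{L^2(t,T;H)}.$$
Moreover, $\zeta=S^*e+\partial_tS^*(NA\omega)$. Theorem 6.1 and (2.2) on $(t,T)$ yield
$$\|\zeta\|_{L^2(t,T;H)}\le C\varepsilon+C\|N\|_{L^2(t,T)}.$$
Gronwall's lemma implies $\|\zeta\|_I\le C\varepsilon$. The claim follows from $\zeta_\sigma-\bar\zeta=\bar z_\sigma-\tilde z+\zeta$ and Lemma 6.2.

(ii) The control $q^\circ=\bar q-s_0\chi^\circ\omega/\|\omega\|_{L^\infty(\Omega)}$ lies in $Q_{\rm ad}$. By (4.3),
$$F_\sigma(q^\circ)(t)\le G\bar u(t)-ct+C\varepsilon.$$
Since $G\bar u$ is continuous, $G\bar u\le b$, and $G\bar u(0)<b$, the control $q^\circ$ is a Slater point of (7.1) with a uniform margin for small $\varepsilon$. Hence $q^\sharp$ exists and is unique. As in Lemma 6.2, it has a multiplier $\mu^\sharp\ge0$ with $\|\mu^\sharp\|\le C$, and

$$q^\sharp=P\big(-(\zeta_\sigma+\nu^\sharp\omega)/\alpha\big),\qquad\nu^\sharp(t)=\mu^\sharp((t,T]). \tag{7.2}$$

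(iii) Let $g=q^\sharp-\bar q$. Complementarity gives
$$0\le\langle F_\sigma(q^\sharp)-G\bar u,\mu^\sharp-\mu\rangle=\int_I(\nu^\sharp-\bar\nu)\{(g,\omega)-(e,A\omega)\}\,dt.$$
Adding the variational inequalities for $q^\sharp$ and $\bar q$, we find
$$\alpha\|g\|_I^2\le-(\zeta_\sigma-\bar\zeta,g)_I-\int_I(\nu^\sharp-\bar\nu)(g,\omega)\,dt\le C\varepsilon\{\|g\|_I+\|\nu^\sharp-\bar\nu\|_{L^2(I)}\}.$$
By Lemma 4.4 and (i), $\|\nu^\sharp-\bar\nu\|_{L^2(I)}\le C\{\|g\|_I+\varepsilon\}$. The assertion follows. ∎

## 8. Examples and lower bounds

In this section $\Omega=(0,\pi)^2$, $T=1$, $b=0$, and the time grids are uniform.

### 8.1. A discontinuous optimal control

Let $\alpha=1$ and $\omega=\sin x_1\sin x_2$. Take either no control bounds or $q_b=-q_a=\frac14$. Define
$$\bar u=\hat u=-|t-\tfrac13|\,\omega,\qquad\mu=\delta_{1/3},\qquad\bar z=1_{\{t<1/3\}}e^{-2(1/3-t)}\omega,\qquad\bar q=P(-\bar z),$$
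and put $f=\partial_t\bar u+A\bar u-\bar q$ and $u_0=\bar u(0)$. Then (2.6) holds, and $P(\bar q-\omega)$ is a Slater point.

For the finite bounds, the active set at time $t<\frac13$ is $\{\omega\ge\frac14e^{2(1/3-t)}\}$, and it is empty afterwards. These levels lie in $[\frac14,\frac12]$ and are regular values of $\omega$. Hence (2.7) holds by Remark 2.1.

For $k=2^{-N}$, the jump of $\bar q$ divides a time step in the ratio $1:2$. Thus $\|\bar q-q\|_I\ge ck^{1/2}$ for all $q\in Q_d$ and small $k$. Nevertheless, $\bar u_\sigma$ and $q^\sharp$ converge with order $k+h^2$.

### 8.2. Degenerate control bounds

**Theorem 8.1.** *There are $q_b,\beta,c,C>0$ with the following property. Let $q_a=0$ and $k=16^{-5J}$, where $J\in\mathbb N$ is sufficiently large. Then there are data, depending on $J$, that satisfy Assumption 2 with margin $\beta$ and*
$$\|f\|_\infty+\|Au_0\|+\|\hat u\|_I+\|\omega\|_{L^\infty(\Omega)}\le C,$$
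*such that for all $\alpha\in[0,1]$, all $h\le k^2$, and every discrete solution,*
$$\min\{\|\bar q-\bar q_\sigma\|_I,\|\bar u-\bar u_\sigma\|_I\}\ge c\,k^{\frac12}|\ln k|^{\frac14}.$$

*Proof.* We construct data for which the consistency error of the constraint has many narrow peaks. The discrete control must oscillate to follow them. Since it is nonnegative, the oscillations do not cancel in the state.

Put $\theta=e^{-2}kJ^{1/2}/32$, so that $k=o(\theta)$ as $J\to\infty$. Let $\gamma\ge1$ be a constant, to be fixed in (iii), and let $\Pi$ be the smallest multiple of $k$ with $\Pi\ge\gamma^2\sqrt\theta$. Set
$$\mathcal P=\{\tfrac14+i\Pi:i=1,2,\dots\}\cap[0,\tfrac34],\qquad I_*=(\tfrac14,\max\mathcal P).$$
For large $J$ we have $|I_*|\ge\frac14$.

(i) *The data.* Let $\varphi_j=\frac2\pi\sin(jx_1)\sin x_2$, so that $A\varphi_j=(j^2+1)\varphi_j$ and $|\varphi_2|\le2\varphi_1$. With $n_i=4^{3J+i}$, define
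$$\omega=\varphi_2+\omega_*,\qquad\omega_*=\varphi_1\operatorname{Im}\prod_{i=1}^J\big(1+\mathrm iJ^{-1/2}\cos(n_ix_1)\big).$$
This is a Riesz product of the type used in [14]. We have $|\omega_*|\le(1+1/J)^{J/2}\varphi_1\le2\varphi_1$. The imaginary part contains only frequencies that are nonzero multiples of $n_1$, and $\cos(n_ix_1)$ has the coefficient $J^{-1/2}$. Therefore $\omega_*$ is a combination of the $\varphi_j$ with $j\ge n_1-1$, and $G\varphi_{n_i+1}=\frac12J^{-1/2}$.

Let $L_i=n_i^{-2}$, which is a multiple of $k$, and let
$$\xi_i(t)=\sum_{\tau\in\mathcal P}\big(L_i-|t-\tau+2L_i|\big)_+ .$$
The supports $[\tau-3L_i,\tau-L_i]$ of these hat functions are pairwise disjoint. Define
$$\bar u=\sum_{i=1}^J\xi_i\big(\varphi_{n_i+1}-\tfrac12J^{-1/2}\varphi_2\big)-(\tfrac14-t)_+\varphi_2,$$
and set $f=\partial_t\bar u+A\bar u$, $u_0=\bar u(0)$, and $\hat u=\bar u+1_{I_*}\omega$. The eigenvalues $\Lambda_i=(n_i+1)^2+1$ satisfy $1\le\Lambda_iL_i\le2$, so the data are uniformly bounded.

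We have $G\bar u=-(\frac14-t)_+$. Hence $\bar q=0$, $\bar z=0$, and $\mu=1_{I_*}dt$ satisfy (2.6) for every $\alpha\geq0$. Since $\eta_0\le C\theta$, estimate (5.5) allows us to fix $q_b>0$, independently of $J$, such that

$$|G(S-S_{kh})q|_\infty\le\theta/10\qquad\forall q\in Q_{\rm ad}. \tag{8.1}$$

For a small fixed $c>0$, the control $\tilde q=c(2\varphi_1-\varphi_2)$ is admissible and satisfies $GS\tilde q=-c(1-e^{-5t})/5$. It is thus a Slater point with a margin independent of $J$.

(ii) *The consistency error.* Let $U$ be the discrete state for the control $q=0$. We claim that, for large $J$,

$$GU\ge\theta\ \text{ on }\mathcal P,\qquad GU\le C_1\theta\ \text{ on }(0,1],\qquad GU(t)\le-(\tfrac14-t)_++Ck\ \text{ if }\operatorname{dist}(t,\mathcal P)\ge\sqrt\theta. \tag{8.2}$$

By the resolvent bound in the proof of Lemma 5.1, replacing $A_h$ by $A$ changes each time step by at most $Ch^2/k$. The total change is at most $Ch^2/k^2\le Ck^2$. We may therefore examine the time-discrete scheme mode by mode.

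Let $\xi$ be a coefficient of $\bar u$, with eigenvalue $\lambda$. Since $\xi$ is linear on each $I_m$, the nodal error $d_m$ (discrete minus exact) satisfies
$$(1+k\lambda)d_m=d_{m-1}-\tfrac12k\lambda\big(\xi(t_m)-\xi(t_{m-1})\big),\qquad d_0=0.$$
By induction, $|d_m|\le\frac k2|\xi'|_\infty$. Thus the mode $\varphi_2$ contributes $O(k)$, and the second inequality in (8.2) follows.

For $\xi=\xi_i$, let $\varrho=(1+k\Lambda_i)^{-1}$ and $N=L_i/k$. Summing geometric series shows that a hat ending at $t_l\le t_m$ contributes
$$\tfrac k2\,\varrho^{m-l}(1-\varrho^N)^2\ge0$$
to $d_m$. We have $e^{-2}\le\varrho^N\le\frac12$. For $t_m\in\mathcal P$, the most recent hat has $m-l=N$, so $d_m\ge e^{-2}k/8$. Summation over $i$ gives $GU(t_m)\ge2\theta-Ck\geq\theta$.

If $\operatorname{dist}(t_m,\mathcal P)\ge\sqrt k$, every hat that has started ended at least $\sqrt k$ earlier. Since $k^{-3/5}\le\Lambda_i\le k^{-1}$, it contributes at most $k\exp(-k^{-1/10}/2)$. There are at most $1/k$ hats, so (8.2) is proved.

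(iii) *A competitor.* By (5.4), $\|U-\bar u\|_I\le Ck$. Hence, uniformly for $q\in Q_{\rm ad}$,

$$j_\sigma(q)-j_\sigma(0)=-\int_{I_*}GS_{kh}q\,dt+\tfrac12\|S_{kh}q\|_I^2+\tfrac\alpha2\|q\|_I^2+O(k). \tag{8.3}$$

Define
$$\Theta(t)=\frac\theta5\min\{8t,1\}+C_1\theta\Big(2-\frac{\operatorname{dist}(t,\mathcal P)}{\gamma\sqrt\theta}\Big)_+,\qquad\vartheta=-\Theta'-5\Theta,\qquad q^*=\vartheta\varphi_2+2|\vartheta|\varphi_1.$$
For large $J$, we have $GSq^*=-\Theta$ and $0\le q^*\le C\sqrt\theta/\gamma\le q_b$. By (5.5), $GS_{kh}\pi_dq^*=-\Theta+o(\theta)$ uniformly in time. Together with (8.2), this shows that $\pi_dq^*$ is feasible for (3.2). From (8.3) we obtain
$$j_\sigma(\bar q_\sigma)-j_\sigma(0)\le\tfrac15|I_*|\theta+C\theta/\gamma+o(\theta)\le\tfrac3{10}|I_*|\theta,$$
where we first fix $\gamma$ large and then take $J$ large.

Let $w=GS\bar q_\sigma$. The last inequality, (8.3), and (8.1) imply $\int_{I_*}w\,dt\ge-\frac12|I_*|\theta$. Feasibility, (8.1), and (8.2) imply $w\le-\frac9{10}\theta$ on $\mathcal P$. Consequently,

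$$\sum_{\tau\in\mathcal P}\int_{\tau-\Pi}^\tau\big(w(t)-w(\tau)\big)\,dt\ge\tfrac25|I_*|\theta\ge\frac\theta{10}. \tag{8.4}$$

(iv) *The lower bound.* Put $m(t)=(\bar q_\sigma(t),\varphi_1)\ge0$ and $\mathcal M=\int_0^{3/4}m\,dt$. Split $w=w_2+w_*$ according to $\omega=\varphi_2+\omega_*$. Since $\bar q_\sigma\ge0$, we have $|w_2'+5w_2|\le2m$, and hence $\int_0^{3/4}|w_2'|\,dt\le C\mathcal M$.

Positivity of the heat semigroup gives $|e^{-sA}\omega_*|\le2\varphi_1$ for all $s\ge0$. For $s\ge\Pi$, we also have $\|e^{-sA}\omega_*\|\le2\exp(-k^{-3/5}s)\le k$. Thus
$$|w_*(t)|\le2\int_{t-\Pi}^tm\,ds+Ck\qquad(t\ge\tfrac14).$$
The left-hand side of (8.4) is therefore at most $C\Pi\mathcal M+Ck$. This proves $\mathcal M\ge c\sqrt\theta$.

For $t\ge\frac34$ we have $(S\bar q_\sigma(t),\varphi_1)\ge e^{-2}\mathcal M$, so
$$c\sqrt\theta\le\|S\bar q_\sigma\|_I\le C\|\bar q_\sigma-\bar q\|_I.$$
Finally, $\|\bar u_\sigma-\bar u-S\bar q_\sigma\|_I\le Ck$ by (5.4). Since $\sqrt\theta$ is a fixed multiple of $k^{1/2}|\ln k|^{1/4}$, the proof is complete. ∎
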